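# A Sixth-Root Limit Law for Robust Isotonic Regression with Narrow Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limit distribution of the global minimizer of nonconvex isotonic regression on a grid of spacing $1/k$, for bounded losses that become flat within half a grid step. Examples are Tukey's biweight with cutoff $1/(2k)$ and the 0–1 loss. The data are $n$ independent draws from a $C^2$ density whose conditional mode is unique, nondegenerate, and follows a $C^2$ curve of positive slope. One expects the fit to deteriorate as the loss narrows. We prove that, to first order, it does not. For every $k$ between $n^{1/6}\log n$ and $n^{1/3}/\log^5 n$, the error at an interior point is asymptotically distributed as $\gamma n^{-1/6}Z$, where neither the explicit constant $\gamma$ nor the law of $Z$ depends on $k$. The variable $Z$ takes the place of Chernoff's distribution. It is the position of the ground state of the directed landscape in a quadratic well, an object whose existence and uniqueness we also prove.

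## 1 Introduction

This paper concerns the statistical behavior of the global solution of

$$\min_{x\in\mathcal G_k^n}\ \sum_{i\in[n]}f_i(x_i)\quad\text{subject to } x_1\le\dots\le x_n, \tag{1}$$

where $\mathcal G_k=\{0,1/k,\dots,1\}$. The observations $(t_i,y_i)$ are sorted by $t_i$, and

$$f_i(x)=1-\psi\big(k(y_i-x)\big). \tag{2}$$

Here $\psi:\mathbb R\to[0,1]$ is a fixed measurable function that has positive integral and vanishes outside $(-\frac12,\frac12)$. The choice $\psi(v)=(1-4v^2)_+^3$ gives Tukey's biweight with cutoff $1/(2k)$. The indicator of $(-\frac12,\frac12)$ gives the fit that rounds the data and keeps a longest nondecreasing subsequence.

Lim (2018) and Bach (2018) developed global optimization algorithms for Problem (1), motivated by the resistance of nonconvex losses to outliers. We ask how accurate the resulting estimator is, and how its accuracy depends on the cutoff.

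A loss with a fixed cutoff targets the mode of a smoothed density, which skewed noise or asymmetric contamination can displace. To target the conditional mode $g$ itself, the cutoff must shrink. This normally increases the variance. Formal substitution into the cube-root formula for convex losses predicts an error of order $kn^{-1/3}$, and a standard uniform deviation argument gives the bound $k^{1/2}n^{-1/4}$. Both grow with $k$.

Our main result, Theorem 3.7, shows that the true error does not. Under the smoothness conditions of Assumption 2.1, and whenever

$$n^{1/6}\log n\ \le\ k\ \le\ n^{1/3}/\log^5 n, \tag{3}$$

the fit $\hat x$ satisfies

$$n^{1/6}\big(\hat x(t_0)-g(t_0)\big)\ \Rightarrow\ \gamma Z$$

at each interior point $t_0$, with the same limit for all such $k$. The reason is that *a narrower loss makes the objective noisier but also makes the monotone fit stiffer, and the two effects cancel exactly.*

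The following heuristic explains the cancellation. A monotone fit that climbs $m$ grid levels has the Kardar–Parisi–Zhang (KPZ) exponents: it wanders by $m^{2/3}$ levels to gain a fluctuation of size $m^{1/3}\sqrt n/k$. Wandering this far from the mode costs $(n/k)(m^{2/3}/k)^2(m/k)$ in expectation. The two quantities balance at $m^2=k^3/\sqrt n$, where the error is $m^{2/3}/k=n^{-1/6}$.

The support condition on $\psi$ is essential to our proof. We do not cover a cutoff that spans many grid steps, as in the experiments of Lim (2018).

Section 2 rewrites Problem (1) as a path problem and states the facts we use about the directed landscape. Section 3 derives the limit law, and Section 4 discusses its statistical meaning. Appendix A proves the intermediate results.

**Existing results for isotonic regression.** The least squares fit converges at rate $n^{-1/3}$ to the distribution of Chernoff (1964); see Brunk (1970). Álvarez and Yohai (2012) extended this to convex robust losses, using min-max formulas that fail without convexity. Sager and Thisted (1982) introduced isotonic modal regression with the 0–1 loss, computed it by dynamic programming, and proved consistency when the design or the response is discrete. We know of no earlier limit law when both are continuous. For kernel modal regression without an order constraint, the error bounds involve the usual bandwidth trade-off (Chen et al., 2016).

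**Related problems.** Deuschel and Zeitouni (1995) found the limiting curves of longest increasing subsequences, and Johansson (2000) found their wandering exponent in the uniform case. Our main external input is the convergence of Brownian last passage percolation to the directed landscape (Dauvergne et al., 2022). Replacing the noise on each level by a Brownian motion is an idea of Glynn and Whitt (1991), Bodineau and Martin (2005), and Baik and Suidan (2005). Random paths in a quadratic well are a standard model in physics (Mézard and Parisi, 1991). We also use the hole-filling iteration of Widman (1971) and lattice comparison in the style of Topkis (1978).

## 2 Dynamic Programming and Last Passage Percolation

**Assumption 2.1.** *The pairs $(t_i,y_i)$ are $n$ independent draws, sorted by $t_i$, from a density $q$ on $[0,1]\times\mathbb R$ that is $C^2$ on $[0,1]\times[-1,2]$. There is a $C^2$ function $g:[0,1]\to[0,1]$ with $g'>0$ such that, for every $t$, the point $g(t)$ is the unique maximizer of $q(t,\cdot)$ on $[-1,2]$, and $\kappa(t):=-\partial_y^2q(t,g(t))>0$.*

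We assume this and (3) throughout, and fix $t_0\in(0,1)$. Write $h(t)=q(t,g(t))$, $\mu=\int\psi$ and $\sigma^2=\int\psi^2$. The positive constants $c,C$ may change between lines and do not depend on $n$ or $k$. "With high probability" (whp) means with probability tending to one.

Let $\hat x$ be any measurable choice of minimizer. Extend it to a step function equal to $\hat x_i$ on $[t_i,t_{i+1})$ and constant beyond the extreme observations. The *score* of level $j$ on a time interval $I$ is

$$X_j(I)=\sum_{t_i\in I}\psi(ky_i-j).$$

Let $\tau_j$ be the first time at which a fit exceeds $j/k$, with $\tau_{-1}=0$ and $\tau_j=\infty$ if it never does. Problem (1) then asks for nondecreasing $\tau_j$ that maximize $\sum_jX_j([\tau_{j-1},\tau_j))$. This is a last passage problem, and its recursion is the usual dynamic program. A direct comparison of signal and noise gives a first bound.

**Lemma 2.2.** *Let $\ell=k^{1/2}n^{-1/4}$. Whp, $|\hat x(t)-g(t)|\le C\ell$ for all $t$ with $|t-t_0|\le\frac12\min(t_0,1-t_0)$.*

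To improve it we need the Brownian version of the problem. Let $B_j$, $j\in\mathbb Z$, be independent two-sided standard Brownian motions. For an integer $m\ge1$, an *$m$-path* is a function $\pi$ on an interval of $\mathbb Z/m$ for which

$$s_j=j+2m^{2/3}\pi(j/m)$$

is nondecreasing. In particular, an $m$-path descends by at most $m^{-2/3}/2$ per step. Its *weight* and *potential* on $[a,b]$ are

$$w(\pi)=m^{-1/3}\sum_{am<j\le bm}\big[B_j(s_j)-B_j(s_{j-1})-(s_j-s_{j-1})-1\big],\qquad Q(\pi)=\frac1m\sum_{am\le j<bm}\pi(j/m)^2.$$

Let $\mathcal L_m(x,a;y,b)$ be the largest weight of an $m$-path with $\pi(a)=x$ and $\pi(b)=y$. A maximizing path is a *geodesic*.

**Fact 2.3** (Dauvergne et al., 2022, Theorem 1.5 and Section 10). *There is a random continuous function $\mathcal L(x,a;y,b)$, defined for $a<b$ and called the directed landscape, with these properties.*

1. *There is a coupling under which, on each compact subset of $\{a<b\}$, $\sup|\mathcal L_m-\mathcal L|$ tends to zero in probability. Each of its moments is bounded for large $m$.*
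2. *On each bounded time range, $|\mathcal L(x,a;y,b)+(x-y)^2/(b-a)|\le C'(1+|x|+|y|)$, where the random variable $C'$ has finite moments of all orders.*
3. *Its restrictions to nonoverlapping time intervals are independent. Its law is invariant under translations of space and time, under the flip to $\mathcal L(-y,-b;-x,-a)$, and under rescaling to $T^{-1/3}\mathcal L(T^{2/3}x,Ta;T^{2/3}y,Tb)$.*
4. *$\mathcal L(0,0;0,1)$ has the GUE Tracy–Widom law, whose mean is negative.*

Their paths use one more level than ours. This shifts the arguments and the value by $o(1)$, which is immaterial by continuity.

The *length* $\|\pi\|$ of a continuous path on $[a,b]$ is the infimum of $\sum_i\mathcal L(\pi(r_{i-1}),r_{i-1};\pi(r_i),r_i)$ over partitions of $[a,b]$. Because $m$-paths can be concatenated, these sums decrease under refinement. Hence length is additive over adjacent intervals.

Since $w$ is separable in the variables $s_j$, we have $w(\pi\vee\pi')+w(\pi\wedge\pi')=w(\pi)+w(\pi')$. Applying this to geodesics shows that $\mathcal L_m$, and hence $\mathcal L$, is supermodular in $(x,y)$. Summing over a common partition gives

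$$\|\pi\vee\pi'\|+\|\pi\wedge\pi'\|\ge\|\pi\|+\|\pi'\|. \tag{4}$$

## 3 A Limit Law for Robust Isotonic Regression

We first show that the rescaled fit nearly maximizes $w-\lambda Q$, for a constant $\lambda$. We then show that it stays bounded, and finally that only one limit is possible.

### 3.1 Reduction via Brownian approximation

Take deterministic integers $j_0=j_0(n)$ with $j_0/k\to g(t_0)$. Let $t_*=g^{-1}(j_0/k)$, and write $h_*,g_*',\kappa_*$ for values at $t_*$. Fix $\lambda\ge1$ and define

$$s(t)=\frac{kg_*'}{h_*}\int_{t_*}^th,\qquad A=\frac{\sqrt n\,\mu\kappa_*}{2\sigma k^3\sqrt{h_*g_*'}},\qquad m=\Big\lceil\sqrt{\lambda/(4A)}\Big\rceil,\qquad L=\lceil\log^2n\rceil.$$

Then $m\asymp\sqrt\lambda\,k\ell$, and $k\ell\ge\log^{3/2}n$. Let $\hat\pi$ be the $m$-path on $[-L,L]$ given by the jump times $s_j=s(\tau_{j_0+j})$ of $\hat x$. Lemma 2.2 shows that it is defined whp.

**Proposition 3.1.** *There are numbers $\eta_n\to0$ and a coupling of the data with $(B_j)$ such that the following hold whp.*

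1. *$|\hat\pi|\le C\lambda^{-1/2}m^{1/3}$, where $C$ does not depend on $\lambda$.*
2. *For all integers $-L\le a<b\le L$ and every $m$-path $\pi$ on $[a,b]$ with the same endpoints as $\hat\pi$,*

$$w(\hat\pi)-\lambda Q(\hat\pi)\ \ge\ w(\pi)-\lambda Q(\pi)-\eta_n\big[b-a+Q(\hat\pi)+Q(\pi)+\hat\pi(a)^2+\hat\pi(b)^2\big]. \tag{5}$$

### 3.2 Confinement via lower and upper bounds

The first part of Proposition 3.1 allows $\hat\pi$ to be of order $m^{1/3}$, whereas we need order one. We obtain this from bounds on each unit interval.

**Lemma 3.2.** *There are absolute constants $\theta,c,C>0$ and, for each large $m$, a stationary sequence $\Xi_i\ge1$ with $\mathbb E\Xi_i\le C$, such that the following hold with probability at least $1-CLm^{-3}$. On every interval $[i-1,i]\subseteq[-L,L]$ and for all $|x|,|y|\le\theta m^{1/3}$:*

1. *every $m$-path from $x$ to $y$ with $|\pi|\le\theta m^{1/3}$ satisfies $w-\frac12Q\le-c(Q+x^2+y^2)+C\Xi_i$;*
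2. *every geodesic from $x$ to $y$ satisfies $\max(-w,Q)\le C(x^2+y^2+\Xi_i)$.*

We now fix $\lambda$ large enough that $|\hat\pi|\le\theta m^{1/3}$ whp. Let

$$e_i=Q\big(\hat\pi|_{[i-1,i]}\big)+\hat\pi(i-1)^2+\hat\pi(i)^2.$$

**Proposition 3.3.** *There are stationary sequences $(Y_i^{(n)})_{i\in\mathbb Z}$, with means bounded in $n$, such that $e_i\le Y_i^{(n)}$ whp for each fixed $i$.*

### 3.3 Identifying the limit via monotonicity

**Definition 3.4.** *A continuous $\pi:\mathbb R\to\mathbb R$ is a $(\lambda,\beta)$-ground state if $\sup_{N\ge1}N^{-1}\int_{-N}^N\pi^2<\infty$ and, on every bounded interval, $\pi$ maximizes*

$$\|\pi\|-\lambda\int(\pi-\beta)^2 \tag{6}$$

*among continuous paths with the same endpoints. A ground state is a $(1,0)$-ground state.*

The next lemma lets us pass to the limit in (5).

**Lemma 3.5.** *Suppose that $\mathcal L_m\to\mathcal L$ uniformly on compact sets and that Fact 2.3(2) holds. Restrict all paths to a bounded time range.*

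1. *For each $M$ there is $H$ such that continuous paths with endpoint values in $[-M,M]$ and length at least $-M$ satisfy $|\pi|\le H$ and $|\pi(r)-\pi(r')|\le H|r-r'|^{1/2}$.*
2. *A sequence of $m$-paths with convergent endpoints and weights bounded below has a subsequence converging uniformly to a continuous $\pi$. Along it, $\limsup w\le\|\pi\|$.*
3. *Every continuous $\pi$ of finite length is a uniform limit of $m$-paths with $\liminf w\ge\|\pi\|$. Their endpoints may be any sequence converging to those of $\pi$.*
4. *The maximum of (6) between given endpoints is attained, finite, and continuous in the endpoints.*

Moving the well upward moves every ground state upward.

**Proposition 3.6.** *Fix $\beta>0$. Almost surely, $\pi\le\pi'$ for every ground state $\pi$ and every $(1,\beta)$-ground state $\pi'$.*

### 3.4 Assembling the limit law

**Theorem 3.7.**

1. *Almost surely the directed landscape has exactly one ground state $\pi^\star$. The variable $Z=\pi^\star(0)$ is symmetric and is not almost surely constant.*
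2. *Under Assumption 2.1, with losses (2) and $k=k_n$ satisfying (3), any measurable choice of global minimizer of (1) satisfies, for each $t_0\in(0,1)$,*

$$n^{1/6}\big(\hat x(t_0)-g(t_0)\big)\ \Rightarrow\ \gamma Z,\qquad \gamma=\left(\frac{16\,\sigma^2\,h(t_0)\,g'(t_0)}{\mu^2\,\kappa(t_0)^2}\right)^{1/6}.$$

*Proof.* **Step 1: limits are ground states.** By Proposition 3.3, both $\hat\pi(0)$ and $(Y_i^{(n)})_i$ are tight. Any subsequence therefore has a further subsequence on which, by Skorokhod's representation, we may assume the following almost surely:

- $\mathcal L_m\to\mathcal L$ on compact sets;
- $\hat\pi(0)$ converges, and $Y_i^{(n)}\to Y_i$ for every $i$;
- inequality (5), and each bound $e_i\le Y_i^{(n)}$, hold for all large $n$.

The sequence $(Y_i)$ is stationary with finite mean.

On a fixed interval with integer endpoints, $\hat\pi$ has bounded endpoint values and bounded potential. The geodesics between its endpoints have bounded weight and, by Lemma 3.5(2), bounded potential. Thus (5) bounds $w(\hat\pi)$ from below. Lemma 3.5(2) and a diagonal argument give a locally uniform limit point $\pi$.

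By (5) and Lemma 3.5(2)–(3), $\pi$ maximizes (6) with $\beta=0$ on every interval with integer endpoints. By additivity it does so on every bounded interval. Also $\int_{i-1}^i\pi^2\le Y_i$, so the ergodic theorem gives the growth condition. Hence $\pi$ is a $(\lambda,0)$-ground state.

By the scaling in Fact 2.3(3), $r\mapsto\lambda^{1/3}\pi(r/\sqrt\lambda)$ is a ground state of another directed landscape. In particular, ground states exist almost surely.

**Step 2: uniqueness.** Let $M_\beta^-$ and $M_\beta^+$ be the infimum and supremum of $\pi(0)$ over $(1,\beta)$-ground states. They are measurable for the completed $\sigma$-field, by the projection theorem. For $\beta>0$, Proposition 3.6 and spatial translation invariance give

$$M_0^-\le M_0^+\le M_\beta^-,\qquad M_\beta^-\overset d=M_0^-+\beta.$$

Letting $\beta\downarrow0$ shows that $M_0^-$ and $M_0^+$ have the same law. Since they are ordered, they are equal almost surely. The same argument applies at every rational time, so the ground state is unique. Step 1 now yields

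$$\hat\pi(0)\Rightarrow\lambda^{-1/3}Z. \tag{7}$$

By uniqueness and Fact 2.3(3), $\pi^\star$ is stationary and $Z$ is symmetric. If $Z$ were constant, $\pi^\star$ would vanish identically. But the length of the zero path on $[0,1]$ is at most $N^{-1/3}$ times a sum of $N$ independent Tracy–Widom variables, for every $N$. That length is therefore $-\infty$, contradicting Lemma 3.5(4).

**Step 3: return to the estimator.** Fix $z\in\mathbb R$ and choose $j_0=\lfloor k(g(t_0)+zn^{-1/6})\rfloor$. Then

$$\big\{n^{1/6}(\hat x(t_0)-g(t_0))\le z\big\}=\{\tau_{j_0}>t_0\}=\big\{2m^{2/3}\hat\pi(0)>s(t_0)\big\},$$

where the last equality holds whp. The definitions in Section 3.1 give

$$s(t_0)=kn^{-1/6}(-z+o(1)),\qquad 2m^{2/3}\lambda^{-1/3}\sim(2/A)^{1/3}\sim\gamma kn^{-1/6}.$$

By (7) and symmetry, the probability tends to $\mathbb P(\gamma Z\le z)$ at every continuity point $z$. ∎

## 4 Statistical Observations

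**Choice of loss.** The loss enters the limit only through $(\sigma^2/\mu^2)^{1/6}$. By the Cauchy–Schwarz inequality this factor is at least one, with equality for the 0–1 loss. For Tukey's biweight with cutoff $1/(2k)$ it equals $(700/429)^{1/6}\approx1.085$.

**Computation.** Each observation affects at most one grid value. Problem (1) is thus a heaviest nondecreasing subsequence problem, which a standard prefix-maximum tree solves in $O(n\log k)$ time after sorting.

**The rate.** No estimator improves on $n^{-1/6}$ uniformly if only the second derivatives of the density are controlled. The proof is a standard two-point argument.

**Proposition 4.1.** *Let $q$ satisfy Assumption 2.1. There are densities $q_n$ satisfying that assumption, with uniformly bounded second derivatives on $[0,1]\times[-1,2]$, such that the following holds. Any estimator of the mode at $t_0$ with error $o_P(n^{-1/6})$ under $q$ has error at least $cn^{-1/6}$ whp under $q_n$.*

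*Proof.* Let $\delta=n^{-1/6}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. For a small fixed $\epsilon>0$, take

$$q_n(t,y)\ \propto\ q\Big(t,\ y-\epsilon\delta\,\chi\big(\tfrac{t-t_0}\delta\big)\chi\big(\tfrac{y-g(t)}\delta\big)\Big).$$

Its mode curve is $g(t)+\epsilon\delta\chi((t-t_0)/\delta)$, which has positive slope.

The deformation acts on a region of area $O(\delta^2)$, where $\partial_yq=O(\delta)$ and $q\ge c$. Its first and second derivatives are $O(1)$ and $O(1/\delta)$. Hence the second derivatives of $q_n$ are bounded, and $\int(q_n-q)^2/q=O(\delta^6)=O(1/n)$.

The likelihood ratio of the two samples therefore has bounded second moment. So an estimator within $o_P(\delta)$ of $g(t_0)$ under $q$ remains so under $q_n$, where the mode is $g(t_0)+\epsilon\delta$. ∎

The mode curves of $q_n$ do not have uniformly bounded curvature. The proposition makes no claim about methods that exploit such a bound.

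## 5 Conclusions and Future Work

For losses no wider than a grid cell and a smooth increasing mode curve, robust isotonic regression has a single limit law over a polynomial range of cutoffs. The exponent and the law both come from the KPZ universality class.

Three questions remain. The first is whether the result holds when the losses at neighboring grid values overlap, which destroys the independence between levels. The second is what happens beyond $k=n^{1/3}$. A heuristic calculation, which we have not proved, suggests that a curvature bias of order $k/\sqrt n$ takes over. The third is to compute the quantiles of $Z$, which confidence intervals would require.

## A Proofs of the Intermediate Results

### A.1 The first error bound

*Proof of Lemma 2.2.* Divide $[0,1]$ into $k$ equal intervals. A *cell* is one such interval together with a level $j$. Let $M$ be the supremum of $|X_j(I)-\mathbb EX_j(I)|$ over the subintervals $I$ of a cell, and put $v=\sqrt n/k\ge1$.

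Suppose first that the sample size is Poisson with mean $n$. The variables $M$ of different cells are then independent. A cell has $O(v^2)$ expected points, each scoring at most one. Doob's inequality and the compound Poisson moment generating function give $\mathbb Ee^{M/v}\le C$.

There are at most $(k+1)^22^N$ up-right chains of $N$ cells. By a union bound, with probability $1-O(n^{-2})$ every such chain, for every $N$, satisfies

$$\sum M\le Cv(N+\log n). \tag{8}$$

The Poisson sample size equals $n$ with probability at least $c/\sqrt n$, so (8) also holds whp for our sample.

Put $R=D\ell$, where $D$ is a large constant. Suppose that $\hat x(t)-g(t)>R$ at a time $t$ in the stated range. Let $I$ be the maximal interval containing $t$ on which this inequality holds, with endpoints $a<b$. Let $x_-$ be the largest value of $\hat x$ to the left of $I$, or zero if there is none. Monotonicity and the maximality of $I$ give $x_-\le g(a)+R$. If $b<1$, they also give $\hat x\le g(b)+R$ on $I$.

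Replace $\hat x$ on $I$ by $\max(x_-,\lfloor kg\rfloor/k)$. The result is nondecreasing. It is within $R$ of $g$ on an initial part of $I$ of length at most $CR$, and within $1/k$ afterwards.

By Assumption 2.1 and compactness, $h(t)-q(t,y)\asymp(y-g(t))^2$ on $[0,1]\times[-1,2]$. Since $kR\to\infty$, the replacement increases the mean part of the score by at least $(n/k)(cR^2|I|-CR^3)$. Optimality of $\hat x$ and (8) imply

$$D^2(c|I|-CR)\le C(N+\log n)/k,$$

where $N$ bounds the lengths of the chains that contain the two fits on $I$.

Using $N\le Ck$ gives $|I|\le CR+C/D^2$. For large $D$ and $n$, it follows that $b<1$. Both fits then lie between $g(a)-1/k$ and $g(b)+R$ on $I$, so $N\le Ck(|I|+R)$. Also $\log n\le kR$. Using the inequality again gives $|I|\le CR$, and hence $\hat x(t)-g(t)\le CR$.

This argument did not use right-continuity. The reflection $(t,y)\mapsto(1-t,1-y)$ therefore gives the lower bound. ∎

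### A.2 Brownian approximation

*Proof of Proposition 3.1.* We work in the window $|j|\le Lm$, $|s|\le2Lm$, with levels numbered relative to $j_0$. In the original coordinates this window has diameter $O(L\ell)=o(1)$. Taylor's theorem and (3) give, uniformly in the window,

$$kg(t)-j_0=s(t)+O(s(t)^2/k)=s(t)+o(m^{2/3}), \tag{9}$$

because $L^2m^{4/3}/k=O(kn^{-1/3}\log^4n)=o(1)$.

By Lemma 2.2, whp $|kg(\tau_{j_0+j})-j_0-j|\le Ck\ell$ for all $|j|\le Lm$. These jump times lie in the window, and (9) gives $|s_j-j|\le C\lambda^{-1/2}m$. This proves part 1.

For part 2, note that the time span of the window has probability $p=o(1)$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$. We may therefore couple the data in this span so that whp they equal a Poisson process of intensity $nq$.

Add an independent Poisson process of intensity $n(h(t)-q(t,y))$, for $y\in[-1,2]$. Then $X_j=X_j^{\rm all}-X_j^{\rm add}$. We approximate the two terms separately.

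*All points.* In the clock $s$, each $X_j^{\rm all}$ is a compound Poisson process with rate $\nu=nh_*/(k^2g_*')$ and jumps $\psi(U)$, where $U$ is uniform on $(-\frac12,\frac12)$. These processes are independent, by the support condition on $\psi$.

Komlós et al. (1976) couple $N$ partial sums of i.i.d. variables having an exponential moment to a Brownian motion with the same mean and variance. The maximal error exceeds $C\log N+z$ with probability at most $Ce^{-cz}$. Apply this on each level, to increments over intervals of length $1/\nu$. The oscillations within these intervals are all $O(\log n)$ whp. Thus whp, throughout the window,

$$X_j^{\rm all}([s,s'))=\nu\mu(s'-s)+\sigma\sqrt\nu\,\big(B_j(s')-B_j(s)\big)+O(\log n). \tag{10}$$

Extend the $B_j$ independently outside the window.

*Added points.* In the window,

$$1-\frac{q(t,y)}{h(t)}=(1+o(1))\frac{\kappa_*}{2h_*}(y-g(t))^2.$$

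By (9), the mean of $X_j^{\rm add}$ per unit of $s$ is therefore

$$\sigma\sqrt\nu\,A\Big[(s-j)^2+o\big((s-j)^2+m^{4/3}\big)\Big]. \tag{11}$$

Whp, for all levels and all intervals $I$ in the window,

$$\big|X_j^{\rm add}(I)-\mathbb EX_j^{\rm add}(I)\big|\le\frac{\mathbb EX_j^{\rm add}(I)}{\log n}+C\log^2n. \tag{12}$$

To see this, cut each level into $O(n)$ intervals of mean at most one. Apply Bernstein's inequality to every union of consecutive pieces, using that the variance is at most the mean. Any other interval lies between two such unions whose means differ by at most two.

*Summation.* Consider an $m$-path on $[a,b]$ with the endpoints of $\hat\pi$, and put $d_j=s_j-j$. By monotonicity it stays in the window. Direct integration gives

$$\sum_{am<j\le bm}\int_{s_{j-1}}^{s_j}(s-j)^2\,ds=\frac{d_{bm}^3-d_{am}^3}3+\sum_{am\le j<bm}\big(d_j^2-d_j+\tfrac13\big).$$

We have $|d_j|+1=o(d_j^2+m^{4/3})$ uniformly, and $|d_j|^3\le Cmd_j^2$ at the two endpoints. Moreover $4Am^2\to\lambda$, and

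$$\frac{m\log^2n}{\sqrt\nu\,m^{1/3}}=O\big(k^2n^{-2/3}\log^2n\big)=o(1).$$

Combine (10)–(12) and divide by $\sigma\sqrt\nu\,m^{1/3}$. The score of the path on levels $am+1,\dots,bm$ becomes

$$w(\pi)-\lambda Q(\pi)+(\text{a function of the endpoints})+o(1)\big[b-a+Q(\pi)+\pi(a)^2+\pi(b)^2\big].$$

Changing the jump times $s_j$ with $am<j<bm$ keeps the fit feasible and leaves the scores of all other levels unchanged. Optimality of $\hat x$ now gives (5). ∎

### A.3 Confinement

*Proof of Lemma 3.2.* Put $\rho=m^{1/3}/10$. For lattice times with $1\le r'-r\le2$, let $\xi(r,r')$ be the least number $\xi\ge1$ such that, for all $|x|,|y|\le\rho$,

$$-2(x-y)^2-\xi(1+|x|+|y|)\ \le\ \mathcal L_m(x,r;y,r')\ \le\ -\tfrac13(x-y)^2+\xi(1+|x|+|y|). \tag{13}$$

We first show that each moment of $\xi$ is bounded uniformly in $r$, $r'$ and large $m$.

Let $J=(r'-r)m$. Let $G(s,s')$ be the maximal sum of Brownian increments across these $J$ levels from time $s$ to time $s'$. With $T=s'-s=J+2m^{2/3}(y-x)$,

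$$m^{1/3}\mathcal L_m=\big[G-2\sqrt{JT}\big]-\big(\sqrt T-\sqrt J\big)^2.$$

Since $0.6\le T/J\le1.4$ and $m\le J\le2m$, the last square lies between $\frac13m^{1/3}(x-y)^2$ and $2m^{1/3}(x-y)^2$.

Apply Fact 2.3(1)–(2) with $J$ in place of $m$. It shows that the supremum of $J^{-1/3}|G-2\sqrt{JT}|$ over $|s|,|s'-J|\le8J^{2/3}$ has bounded moments. The law of the bracket is invariant under time translation and is homogeneous of degree $\frac12$ under time dilation. So the same bound holds when $(x,y)$ ranges over any unit square meeting $[-\rho,\rho]^2$. Now sum the $p$-th moments over a tiling by such squares, with weights $(1+|x|+|y|)^{-p}$. These weights are summable for $p\ge3$, which proves the claim.

Consider an $m$-path on $[0,1]$ from $x$ to $y$, and let $z=\pi(r)$ at a lattice time $r\in[0,1)$. Concatenation gives

$$w(\pi)\le\mathcal L_m(x,-1;z,r)-\mathcal L_m(x,-1;x,0)+\mathcal L_m(z,r;y,2)-\mathcal L_m(y,1;y,2).$$

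Let $\zeta_r$ be twice the sum of $\xi(0,1)$ and the four variables $\xi$ belonging to these terms. If $|x|,|y|,|z|\le\rho$, then (13) gives

$$w(\pi)\le-\tfrac13\big[(x-z)^2+(z-y)^2\big]+\zeta_r(1+|x|+|y|+|z|). \tag{14}$$

Let $\Xi_1$ be the average of $\zeta_r^2$ over the $m$ values of $r$. Define the other $\Xi_i$ by translation, so that they form a stationary sequence.

For part 1, subtract $z^2/2$ from (14). The resulting quadratic form is negative definite, so the right side becomes at most $-c(x^2+y^2+z^2)+C\zeta_r^2$. Averaging over $r$ proves the claim for any $\theta\le1/10$.

For part 2, the bound on $-w$ follows from (13). Combining it with (14) shows that a geodesic satisfies

$$z^2\le C_1(x^2+y^2+\zeta_r^2)\quad\text{whenever }|z|\le\rho. \tag{15}$$

Choose $\theta\le1/20$ with $3C_1\theta^2\le1/400$. By Markov's inequality for twelfth moments, all $2Lm$ variables $\zeta_r$ in the window are at most $\theta m^{1/3}$, except with probability $CLm^{-3}$.

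On this event, (15) shows that the geodesic takes no value of modulus in $(\rho/2,\rho]$. It descends only in small steps, so it could neither reach a value below $-\rho$ nor return from a value above $\rho$. Thus (15) holds at every $r$, and averaging bounds $Q$. ∎

*Proof of Proposition 3.3.* The event in Lemma 3.2 holds whp, since $Lm^{-3}\to0$. Apply (5) to the path that joins $\hat\pi(a),0,\dots,0,\hat\pi(b)$ by geodesics on unit intervals. Use part 1 of Lemma 3.2 for $\hat\pi$ and part 2 for this competitor. Once $\eta_n\le\frac12$, we obtain

$$\sum_{a<j\le b}e_j\le C\Big(\hat\pi(a)^2+\hat\pi(b)^2+\sum_{a<j\le b}\Xi_j\Big)\le C\Big(e_a+e_{b+1}+\sum_{a<j\le b}\Xi_j\Big)$$

for $-L<a<b<L$, where $C$ depends on $\lambda$.

Fix $i$, and put $S_r=\sum_{|j-i|\le r}e_j$ and $\alpha=C/(C+1)<1$. With $a=i-r-1$ and $b=i+r$, we have $e_a+e_{b+1}=S_{r+1}-S_r$. Therefore

$$S_r\le\alpha\Big(S_{r+1}+\sum_{|j-i|\le r}\Xi_j\Big).$$

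Iterate up to $r=\lfloor L/2\rfloor$. The remainder $\alpha^rS_r$ is at most $C\alpha^{L/2}Lm^{2/3}=o(1)$. Hence whp

$$e_i\le Y_i^{(n)}:=1+\sum_{r\ge0}\alpha^r\sum_{|j-i|\le r}\Xi_j.$$

This sequence is stationary, and its mean is bounded in $n$. ∎

### A.4 Compactness and ordering

*Proof of Lemma 3.5.* Fix $\eta\in(0,1]$ and $R$. Extend an $m$-path from $(x,r)$ to $(y,r')$ by geodesics from $(x,r-\eta)$ and to $(y,r'+\eta)$, rounding times to the lattice. Uniform convergence and Fact 2.3(2) show that the weight of the original path is at most

$$-\frac{(x-y)^2}{r'-r+2\eta}+3C'(1+|x|+|y|)+o(1). \tag{16}$$

This holds uniformly over $r\le r'$ in the time range and $|x|,|y|\le R$.

Consider $m$-paths with endpoint values in $[-M,M]$ and weight at least $-M$, and let $R>M+1$. A path that leaves $[-R,R]$ must take a value of modulus in $[R-1,R]$, because it descends in small steps. Splitting there and applying (16) gives

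$$-M\le-c(R-1-M)^2+C(1+R)+o(1),$$

where $C$ now depends on $C'$. This is false for a large fixed $R$, so the paths are eventually bounded by $R$.

Next split a path at times $r<r'\le r+\eta$ and apply (16) to the three pieces. For large $m$ this gives

$$|\pi(r)-\pi(r')|\le H\sqrt\eta, \tag{17}$$

where $H$ depends only on $M$, $C'$ and the time range. For continuous paths the same two splittings work directly with Fact 2.3(2), without any extension. This proves part 1.

The Arzelà–Ascoli argument and (17) give the subsequence in part 2. For each fixed partition, $w$ is at most the corresponding sum of values of $\mathcal L_m$. Taking limits, and then the infimum over partitions, gives $\limsup w\le\|\pi\|$.

For part 3, take a partition of mesh less than $\eta$ and join the corresponding points of $\pi$ by geodesics of $\mathcal L_m$, using the prescribed endpoints. The weights converge to a partition sum, which is at least $\|\pi\|$. Hence (17) applies with a constant independent of the partition. Letting $\eta\to0$ slowly gives uniform convergence to $\pi$.

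For part 4, a limit of geodesics has finite length, so the supremum of (6) is finite. Parts 2 and 3 show that it is attained. They also show that it is the limit of the discrete maxima along every convergent sequence of lattice endpoints. Convergence along every such sequence implies that the limit is continuous. ∎

*Proof of Proposition 3.6.* Let $W^0$ and $W^\beta$ denote (6) with $\lambda=1$ and the indicated centers. Let $V^0$ and $V^\beta$ be their maxima between given endpoints. Put $D=(\pi-\pi')_+$. By (4), on any bounded interval,

$$W^0(\pi\wedge\pi')+W^\beta(\pi\vee\pi')\ \ge\ W^0(\pi)+W^\beta(\pi')+2\beta\int D. \tag{18}$$

We will find distant intervals on which the exchanged paths can be reconnected cheaply.

Divide time into blocks $[3i,3i+3]$, with *cores* $[3i+1,3i+2]$. Fix an integer $M$. Consider any path that is optimal on a block, for either center, and whose square has integral at most $M$ there. It has modulus at most $\sqrt M$ somewhere in each outer third of the block. By Lemma 3.5(4), its length between these two points is bounded below. By Lemma 3.5(1), all such paths are bounded and Hölder continuous on the core, with a common constant $H_i$.

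The constant $H_i$ can be chosen to depend only on the landscape in block $i$. Choose a deterministic $H$ and a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ so that, with probability at least $3/4$:

- $H_i\le H$;
- the functions $V^0$ and $V^\beta$ of the core have modulus of continuity at most $\omega$ on $[-H,H]^2$.

Call such a block *regular*. By Fact 2.3(3) and the law of large numbers, almost surely the regular blocks have density at least $3/4$ in both directions, for every $M$.

Now take $\pi$ and $\pi'$. By the growth condition, for large $M$ the blocks with $\int(\pi^2+\pi'^2)>M$ have upper density at most $1/2$ in each direction. So infinitely many blocks in both directions are regular and have this integral at most $M$. Call them *good*.

Let $[a-1,a]$ and $[b,b+1]$ be cores of good blocks, with $a<b$. On $[a,b]$, replace $\pi$ by $\pi\wedge\pi'$ and $\pi'$ by $\pi\vee\pi'$. Reconnect each to its original path optimally across the two cores. Neither replacement can be an improvement, so (18) gives

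$$\beta\int_a^bD\le\omega(D(a))+\omega(D(b)). \tag{19}$$

Since $\omega$ is bounded, $\int_{\mathbb R}D<\infty$. The function $D$ is uniformly Hölder continuous on good cores, so its supremum on them tends to zero at infinity. Letting $a\to-\infty$ and $b\to\infty$ along good blocks in (19) gives $\int_{\mathbb R}D=0$. By continuity, $\pi\le\pi'$. ∎
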